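\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\QQ}{{\bf Q}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Conditional Independence of Multivariate Gaussian Random Variables under Sibson's Information: The Critical Order for Pairs and Positively Equicorrelated Tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wyner's common information problem is studied, with Sibson's information of order $\alpha\in(0,\infty)$ in place of mutual information, for $m\geq2$ jointly Gaussian random variables (RVs) $X_i:\Omega\to\R^n$ with identity variances and a common cross-covariance $\diag(d_1,\ldots,d_n)$, $1>d_1\geq\ldots\geq d_n>0$. Every dependent Gaussian pair with nonsingular joint variance reduces to the case $m=2$. The infimum of $I_\alpha(X_1,\ldots,X_m;W)$ over all RVs $W$ that make the $X_i$ conditionally independent is shown to equal
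\[
\frac12\sum_{j=1}^n\ln\Big(1+\frac{\alpha m d_j}{1-d_j}\Big)
\quad\text{if and only if}\quad \alpha\big(1-(m-1)^2d_n\big)\leq m .
\]
For a pair the condition is $\alpha\leq 2/(1-d_n)$, and $\alpha=1$ gives the known formula for Wyner's common information. When the condition holds, the optimal $W$ is Gaussian and unique up to passing to a sufficient statistic. When it fails, a non-Gaussian $W$ is strictly better than every Gaussian one; the infimum is then bounded on both sides but not determined.

For pairs it is also shown that, among $f$-informations with $f$ of at most quadratic growth, a Gaussian $W$ is optimal only for affine functions of Shannon's mutual information. The results are applied to the selection of $W$ from an i.i.d.\ random codebook.
\end{abstract}

\section{Introduction, Concepts, Literature}

In several multi-user problems, such as Gray--Wyner source coding \cite{gw} and distributed source simulation \cite{wyner}, a common message carries an auxiliary RV $W$ given which the sources are independent. Mutual information measures the rate of this message. Its exponential moments and large deviations are measured by R\'enyi-type informations. For Gaussian sources a Gaussian $W$ minimizes mutual information, by the maximum entropy principle. This paper determines when a Gaussian $W$ remains optimal for the finer measures, to which that principle does not apply.

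The source is a jointly Gaussian tuple $X=(X_1,\ldots,X_m)$, $m\geq 2$, of zero-mean RVs $X_i:\Omega\to\R^n$, with
\begin{equation}\label{source}
\E[X_iX_i^T]=I_n,\qquad \E[X_iX_k^T]=D=\diag(d_1,\ldots,d_n)\ \ (i\neq k),\qquad 1>d_1\geq\ldots\geq d_n>0 .
\end{equation}
Section~\ref{concepts} introduces the concepts used, and Sections~\ref{litW} and \ref{litR} review earlier work. Section~\ref{results} states the theorems and Section~\ref{proofs} proves them.

\subsection{Three Concepts of Probability and Information}\label{concepts}

{\it Notation.} $G(a,Q)$ is the Gaussian law with mean $a$ and variance matrix $Q$, and $Z\in G(a,Q)$ means that $Z$ has this law. Auxiliary RVs take values in standard Borel spaces. The R\'enyi divergence is $D_\alpha(\PP\|\QQ)=\frac1{\alpha-1}\ln\int(d\PP)^\alpha(d\QQ)^{1-\alpha}$, and $D_1$ is relative entropy. We write $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

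The {\it first concept is weak realization}, studied for Gaussian RVs by van Putten and van Schuppen \cite{pvs}. Here a {\it realization} of $X$ is any RV $W$, jointly distributed with $X$, such that $\PP_{X|W}=\prod_i\PP_{X_i|W}$. It is called Gaussian if $(X,W)$ is a Gaussian vector. The {\it canonical realization} $W^*$ is given by
\begin{equation}\label{canon}
X_i=D^{1/2}W^*+Z_i,\qquad W^*\in G(0,I_n),\quad Z_i\in G(0,I_n-D),\quad W^*,Z_1,\ldots,Z_m\text{ independent}.
\end{equation}

The {\it second concept is Sibson's information} \cite{sibson,verdu},
\[
I_\alpha(X;W)=\inf_{\QQ}D_\alpha(\PP_{X,W}\|\PP_X\times\QQ),\qquad \alpha\in(0,\infty),
\]
where $\QQ$ ranges over probability measures. It obeys data processing in each argument, and $I_1$ is mutual information. The object of this paper is
\begin{equation}\label{defC}
C_\alpha(X)=\inf\{I_\alpha(X;W):\ W\text{ is a realization of }X\}.
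\end{equation}
Thus $C_1$ is Wyner's common information. We also use the $f$-information $I_f(X;W)$, that is, the $f$-divergence of $\PP_{X,W}$ from $\PP_X\times\PP_W$.

The {\it third concept is Hotelling's canonical variable form} \cite{hotelling}. Let $X_1:\Omega\to\R^{p_1}$ and $X_2:\Omega\to\R^{p_2}$ be jointly Gaussian and dependent, with nonsingular joint variance. After centering and separate changes of basis, they split into correlated parts satisfying (\ref{source}) and private parts independent of everything else. The $d_j$ are the nonzero canonical correlation coefficients. Deleting the private parts preserves conditional independence and does not increase $I_\alpha$ or $I_f$. Appending them independently changes neither quantity. Hence the infima over all realizations, and over Gaussian realizations, are those of the correlated parts. For $m=2$, then, (\ref{source}) covers every such pair.

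\subsection{Wyner's Common Information of Gaussian RVs}\label{litW}

The main theorem of Charalambous and van Schuppen \cite[Theorem~II.2]{cvs} concludes that for $m=2$
\begin{equation}\label{old}
C_1(X)=I(X;W^*)=\frac12\sum_{j=1}^n\ln\frac{1+d_j}{1-d_j}.
\end{equation}
The formula had been given by Satpathy and Cuff \cite{sc}. Xu, Liu and Chen \cite{xlc} computed $C_1$ for $n=1$ and any $m$. Sula and Gastpar \cite{sg} solved the relaxation in which $I(X_1;X_2|W)$ is only bounded. The Gaussian Gray--Wyner region is treated by Stylianou, Charalambous and van Schuppen \cite{scs} and by Yu \cite{yuGW}. These works concern Shannon information, and they all find Gaussian auxiliary RVs optimal.

\subsection{R\'enyi and Exact Common Information}\label{litR}

Yu and Tan \cite{yt1,yt2} define a R\'enyi common information as the least rate of distributed simulation when the {\it approximation error} is a R\'enyi divergence. Yu \cite{yu26} recently determined the exact common information of a scalar Gaussian pair, which corresponds to order $\infty$ in that family. Graczyk and Lapidoth \cite{gl} define another R\'enyi common information through guessing. Definition (\ref{defC}) differs from these: it keeps the feasible set of Wyner's optimization problem and changes only its objective. Sibson's information of a fixed Gaussian channel is known \cite{verdu,mdc}. We know of no earlier evaluation of (\ref{defC}) for a Gaussian source at an order $\alpha\neq1$.

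\section{Main Results}\label{results}

For the source (\ref{source}) the contributions are:

(1) the exact set of orders at which a Gaussian realization attains $C_\alpha(X)$, with the value and all minimizers at those orders;

(2) for pairs, the $f$-informations of at most quadratic growth for which a Gaussian realization is optimal;

(3) the moments, up to constant factors, and the strong converse exponent of the index that selects a realization from a random codebook.

Put
\begin{equation}\label{params}
s_j=1+\frac{md_j}{1-d_j},\qquad c_j=1-\frac1{s_j},\qquad \kappa_j=1+(\alpha-1)c_j,
\end{equation}
\[
\Gamma_\alpha=\frac12\sum_{j=1}^n\ln(s_j\kappa_j)=\frac12\sum_{j=1}^n\ln\Big(1+\frac{\alpha md_j}{1-d_j}\Big).
\]

\begin{theorem}\label{main}
Let $X$ satisfy (\ref{source}) and let $\alpha\in(0,\infty)$.

(a) The minimum of $I_\alpha(X;W)$ over Gaussian realizations is $I_\alpha(X;W^*)=\Gamma_\alpha$.

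(b) If
\begin{equation}\label{cond}
\alpha\big(1-(m-1)^2d_n\big)\leq m,
\end{equation}
then every realization satisfies $I_\alpha(X;W)\geq\Gamma_\alpha$. Hence $C_\alpha(X)=\Gamma_\alpha$.

(c) Under (\ref{cond}), a realization $W$ attains $\Gamma_\alpha$ if and only if there is a measurable $\R^n$-valued map $g$ with
\[
\PP_{X_i|W}=G\big(D^{1/2}g(W),\,I_n-D\big)\quad\text{a.s.},\qquad i=1,\ldots,m .
\]
In that case $(X,g(W))$ has the law of $(X,W^*)$.

(d) If (\ref{cond}) fails, then no Gaussian realization is optimal. More precisely, with $\mathcal J=\{j:\alpha(1-(m-1)^2d_j)>m\}$,
\begin{equation}\label{super}
\Gamma_\alpha-\frac12\sum_{j\in\mathcal J}\mathrm{kl}\Big(\frac{m-1}{\alpha-1}\,\Big\|\,\frac1{\kappa_j}\Big)\ \leq\ C_\alpha(X)\ <\ \Gamma_\alpha .
\end{equation}
\end{theorem}

For a pair, the theorem says that
\[
C_\alpha(X_1,X_2)=\frac12\sum_{j=1}^n\ln\frac{1+(2\alpha-1)d_j}{1-d_j}\qquad\text{if and only if}\qquad \alpha\leq\frac2{1-d_n},
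\]
and (\ref{old}) is the case $\alpha=1$. Condition (\ref{cond}) holds for every $D$ if $\alpha\leq m$. It holds for every $\alpha$ if $d_n\geq(m-1)^{-2}$, which requires $m\geq3$. For a fixed source, the two bounds in (\ref{super}) differ by $O(1/\alpha)$ as $\alpha\to\infty$, since $\mathrm{kl}(a\|b)\leq(a-b)^2/(b(1-b))$.

The next theorem shows that the infimum over $\QQ$ in Sibson's definition is essential. For convex $f$, let $f'$ denote the right derivative.

\begin{theorem}\label{rigid}
Let $X$ satisfy (\ref{source}) with $m=2$. Let $f:(0,\infty)\to\R$ be convex, with
\begin{equation}\label{growth}
\sup_{t>0}\frac{|f(t)|+t|f'(t)|}{1+t^2}<\infty .
\end{equation}
Some Gaussian realization minimizes $I_f(X;W)$ over all realizations if and only if $f(t)=a_0+a_1t+a_2t\ln t$ with $a_2\geq0$.
\end{theorem}

For pairs, Gaussian realizations are therefore strictly suboptimal for the total variation, Hellinger and $\chi^2$ informations. The same is true for $D_\alpha(\PP_{X,W}\|\PP_X\times\PP_W)$ with $\alpha\in(0,2]\setminus\{1\}$.

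We turn to the operational meaning of $C_\alpha$. Let $X^N$ consist of $N$ independent copies of $X$. A {\it selection code} has a codebook $U_1,U_2,\ldots$, i.i.d.\ with a law of the designer's choice and independent of $X^N$. A possibly randomized encoder observes $X^N$ and the codebook, and sends an index $K\in\{1,2,\ldots\}$ on the common channel. The selected word $U_K$ must be a realization of $X^N$. The conditioning here is on $U_K$ alone, with the rest of the codebook averaged out.

\begin{theorem}\label{oper}
Let $X$ satisfy (\ref{source}). Infima and suprema below are over selection codes.

(a) For $N=1$ and $\alpha>1$,
\[
\alpha^{-1}e^{(\alpha-1)C_\alpha(X)}\leq\inf\E[K^{\alpha-1}]\leq B_\alpha\, e^{(\alpha-1)C_\alpha(X)},
\]
where $B_\alpha<\infty$ depends only on $\alpha$. For $\alpha=2$,
\[
\frac12\prod_{j=1}^n\Big(1+\frac{2md_j}{1-d_j}\Big)^{1/2}\leq\inf\E[K]\leq1+\prod_{j=1}^n\Big(1+\frac{2md_j}{1-d_j}\Big)^{1/2}.
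\]

(b) For $0\leq R<\Gamma_1$,
\[
\lim_{N\to\infty}-\frac1N\ln\sup\PP\{K\leq e^{NR}\}=\max_{0\leq\alpha\leq1}(1-\alpha)(\Gamma_\alpha-R).
\]
\end{theorem}

For a fixed target law, the link between index moments and R\'enyi divergence is due to Liu and Verd\'u \cite{lv}. Our encoder is the Poisson functional representation of Li and El Gamal \cite{leg}. What Theorem~\ref{main} adds is the optimization over all realizations.

\section{Proofs of the Main Theorems}\label{proofs}

\subsection{Further Facts on the Three Concepts}

(A1) {\it Coordinates.} From now on $X_i$ is replaced by $(I_n-D)^{-1/2}X_i$, which changes no information quantity. Let $u=m^{-1/2}(1,\ldots,1)^T$, $\Pi=uu^T$ and $\Pi^\perp=I_m-\Pi$. The {\it columns} $Y_j=(X_{1,j},\ldots,X_{m,j})$ are independent, with variances $s_j\Pi+\Pi^\perp$. So $X$ has the density $p=\prod_jp_j$, where
\begin{equation}\label{dens}
p_j(y)=(2\pi)^{-m/2}s_j^{-1/2}\exp\big(-\tfrac12|y|^2+\tfrac12c_j|\Pi y|^2\big).
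\end{equation}
Put $S_j=u^TY_j$ and $V_j=\sqrt{s_j-1}\,W_j^*$. By (\ref{canon}), $Y_j-V_ju\in G(0,I_m)$ is independent of $V=(V_1,\ldots,V_n)$. Substituting (\ref{params}) gives
\begin{equation}\label{equiv}
(m-1)\kappa_j-(\alpha-1)=\frac{m-\alpha(1-(m-1)^2d_j)}{1+(m-1)d_j}.
\end{equation}
Thus $j\in\mathcal J$ exactly when $\alpha-1>(m-1)\kappa_j$, and (\ref{cond}) means that $\mathcal J$ is empty.

\medskip
(A2) {\it Sibson's identity} \cite{sibson,verdu}. Let $\alpha\neq1$. Let $h_w$ be the Lebesgue density of the absolutely continuous part of $\PP_{X|W=w}$, chosen jointly measurable, and let $L_w=h_w/p$. Write $\|L\|_\alpha=(\int L^\alpha p\,dx)^{1/\alpha}$. If $\alpha>1$ and $\PP_{X|W}$ has a singular part with positive probability, then $I_\alpha=\infty$. Otherwise
\begin{equation}\label{sib}
I_\alpha(X;W)=\frac\alpha{\alpha-1}\ln J(W),\qquad J(W)=\E\|L_W\|_\alpha .
\end{equation}
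When $0<J(W)<\infty$, the optimal $\QQ$ has density $\|L_w\|_\alpha/J(W)$ with respect to $\PP_W$. For a realization, $h_w(x)=\prod_ih_{w,i}(x_i)$, because the absolutely continuous part of a product measure is the product of the absolutely continuous parts. Moreover $\E h_W\leq p$ a.e., with equality a.e.\ exactly when there is a.s.\ no singular part.

\medskip
(A3) {\it The canonical realization.} For $W=V$, the ratio $L_v$ is the product over $j$ of the factors $\sqrt{s_j}\exp\big(-\frac12(S_j-v_j)^2+S_j^2/(2s_j)\big)$. Completing squares gives
\[
\|L_v\|_\alpha=\prod_js_j^{\frac{\alpha-1}{2\alpha}}\kappa_j^{-\frac1{2\alpha}}\exp\Big(\frac{(\alpha-1)v_j^2}{2s_j\kappa_j}\Big),\qquad
J(V)=\prod_j(s_j\kappa_j)^{\frac{\alpha-1}{2\alpha}} .
\]
Hence $I_\alpha(X;W^*)=\Gamma_\alpha$; for $\alpha=1$ this is the usual Gaussian formula.

Let $\tilde\PP$ be the law with density $\|L_v\|_\alpha^{1-\alpha}L_v^\alpha/J(V)$ with respect to $\PP_X\times\PP_V$. The same computation shows that under $\tilde\PP$ we have $V_j\in G(0,(s_j-1)\kappa_j)$, and $S_j$ given $V_j$ has law $G(\alpha V_j/\kappa_j,1/\kappa_j)$. The vector $\Pi^\perp Y_j$ keeps its law and stays independent of $(S_j,V_j)$.

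Put $\eta_j=V_j/c_j-S_j$. Under the original law, $\eta_j\in G(0,1/c_j)$ is independent of $X$. Under $\tilde\PP$ it is centered Gaussian and, since $\kappa_j-\alpha c_j=1/s_j$, its variance is
\begin{equation}\label{tiltvar}
\frac1{\kappa_j}+\Big(\frac1{c_j}-\frac\alpha{\kappa_j}\Big)^2(s_j-1)\kappa_j=\frac1{\kappa_jc_j}.
\end{equation}

(A4) {\it Conditional variances.} For a realization $W$, let $\hat X_i=\E[X_i|W]$, $\Lambda_i=\Var(X_i-\hat X_i)$ and $\bar\Lambda=m^{-1}\sum_i\Lambda_i$. For $i\neq k$, conditional independence gives
\[
2I_n=\Var(X_i-X_k)=\Lambda_i+\Lambda_k+\Var(\hat X_i-\hat X_k).
\]
Averaging over pairs yields $\bar\Lambda\leq I_n$, with equality exactly when $\hat X_1=\ldots=\hat X_m$ a.s.

\medskip
(A5) {\it Gaussian H\"older inequalities.} We use the following special case of a theorem of Chen, Dafnis and Paouris. For $m=2$ it amounts to Nelson's hypercontractivity and Borell's reverse hypercontractivity.

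\begin{theorem}[{\cite[Theorem~1]{cdp}}]\label{holder}
Let $Z\in G(0,T)$ take values in $\R^m$, with all $T_{ii}=\sigma^2>0$. Let $r>0$, let $\phi_1,\ldots,\phi_m\geq0$ be measurable, and write $|\phi|_r=(\E\phi(Z_1)^r)^{1/r}$. If $T\leq r\sigma^2I_m$, then $\E\prod_i\phi_i(Z_i)\leq\prod_i|\phi_i|_r$. If $T\geq r\sigma^2I_m$, the reverse inequality holds.
\end{theorem}

The convention is $0\cdot\infty=0$, and by monotone convergence the $\phi_i$ may take the value $\infty$. We also need the cases of equality. They follow from the heat-flow method, as used for such inequalities in \cite{cll,cdp}.

\begin{lemma}\label{eqcase}
In Theorem~\ref{holder} let $T=\kappa^{-1}\Pi+\Pi^\perp$ with $\kappa>0$, $\kappa\neq1$, and let $r=1/(\kappa\sigma^2)$. Suppose that $0<|\phi_i|_r<\infty$ for all $i$ and that equality holds. Then $\phi_i(x)=a_ie^{\theta x}$ a.e., with $a_i>0$ and one $\theta\in\R$ common to all $i$.
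\end{lemma}

{\bf Proof.} For $0<t\leq1$ and $y\in\R^m$ put
\[
\Phi(t,y)=\E\prod_i\phi_i(y_i+\sqrt tZ_i),\qquad \Theta_i(t,y_i)=\E\phi_i(y_i+\sqrt tZ_i)^r,\qquad \Theta=\prod_i\Theta_i^{1/r}.
\]
For $t<1$, the density of $y+\sqrt tZ$ and its derivatives are bounded by multiples of the density of $Z$, locally uniformly in $(t,y)$. So these functions are finite, positive and smooth for $0<t<1$.

Suppose $\kappa>1$, so that $T\geq r\sigma^2I_m$; for $\kappa<1$ reverse all inequalities. Theorem~\ref{holder} gives $\Phi\geq\Theta$, and a second application gives
\[
\Phi(1,0)=\E\Phi(t,\sqrt{1-t}\,Z)\geq\E\Theta(t,\sqrt{1-t}\,Z)\geq\Theta(1,0).
\]
The two ends are equal and finite. By continuity, $\Phi=\Theta$ for $0<t<1$.

Thus $\Theta$ solves $2\partial_t\Theta=\sum_{i,k}T_{ik}\partial_i\partial_k\Theta$, while $2\partial_t\Theta_i=\sigma^2\partial_i^2\Theta_i$. In terms of $\theta_i=r^{-1}\partial_i\ln\Theta_i$, the first equation reads
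\[
\sigma^2\sum_i(\partial_i\theta_i+r\theta_i^2)=\sigma^2\sum_i\partial_i\theta_i+\sum_{i,k}T_{ik}\theta_i\theta_k .
\]
Since $T-r\sigma^2I_m=(1-\kappa^{-1})\Pi^\perp$, it follows that $\theta_1(t,y_1)=\ldots=\theta_m(t,y_m)$ for all $y$. For fixed $t$ these functions therefore equal one constant $\theta$, and $\Theta_i(t,y_i)$ is a multiple of $e^{r\theta y_i}$. By uniqueness of the two-sided Laplace transform, $\phi_i(x)^r$ is a.e.\ a multiple of $e^{r\theta x}$. \eop

\subsection{Proofs of the Theorems}

{\bf Proof of Theorem~\ref{main}(a).} Let $W$ be a Gaussian realization, and let $S=(S_1,\ldots,S_n)=m^{-1/2}\sum_iX_i$ and $\hat S=\E[S|W]$. The error $S-\hat S$ is independent of $W$ and has variance $\bar\Lambda$. Hence
\[
\Var(\hat S)=\diag(s_j-1)+(I_n-\bar\Lambda),
\]
and the second term is nonnegative by (A4). Using $\hat S$ and independent randomness, we can therefore write $\hat S=V'+V''$ with independent $V'\in G(0,\diag(s_j-1))$ and $V''\in G(0,I_n-\bar\Lambda)$.

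Then $S-V'\in G(0,I_n)$ is independent of $V'$, so $(S,V')$ has the law of $(S,V)$. Data processing and (A3) give
\[
I_\alpha(X;W)\geq I_\alpha(S;V')=I_\alpha(X;V)=\Gamma_\alpha .
\]
The same argument shows that $W^*$ minimizes every $I_f$ among Gaussian realizations. \eop

{\bf Proof of Theorem~\ref{main}(b) and of the lower bound in (d).}
First let $\alpha=1$ and $I(X;W)<\infty$. By (\ref{dens}),
\begin{equation}\label{shannon}
I(X;W)=\Gamma_1+\frac m2\,\mathrm{tr}(I_n-\bar\Lambda)+\sum_i\E\,D_1\big(\PP_{X_i|W}\|G(\hat X_i,I_n)\big),
\end{equation}
and (A4) gives the claim. This is the usual maximum entropy argument.

Now let $\alpha\neq1$. We bound $\|h/p\|_\alpha$, for product functions $h$, by a {\it linear} functional of $h$. Its average over $W$ is then controlled by $p$ alone. This is in the spirit of Witsenhausen's dual approach to common information \cite{wits}.

{\it Step 1: two Gaussian measures with equal marginals.} Fix a column $j$ and omit its index. Put
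\[
\beta=\begin{cases}1,&j\notin\mathcal J,\\[2pt] \dfrac{(m-1)(\alpha-1)c}{\alpha-m},&j\in\mathcal J,\end{cases}
\qquad \tau=\beta+(\alpha-1)c,\qquad b=\frac1\beta-\frac{\alpha-1}{(m-1)\tau}.
\]
If $j\notin\mathcal J$, then $\tau=\kappa$, and $b\geq0$ by (\ref{equiv}). If $j\in\mathcal J$, then $\alpha>m$, and (\ref{equiv}) gives $0<\beta<1$. In that case $\beta/\tau=(m-1)/(\alpha-1)$, so $b=0$. In both cases
\begin{equation}\label{slack}
b\geq0,\qquad b(\beta-1)=0 .
\end{equation}
Define
\[
\mu_j=G(0,T_\mu),\quad T_\mu=\tau^{-1}\Pi+\beta^{-1}\Pi^\perp,\qquad\quad
\nu_j=G(0,T_\nu),\quad T_\nu=\alpha\tau^{-1}\Pi+b\,\Pi^\perp .
\]
By the choice of $b$, all diagonal entries of $T_\mu$ and $T_\nu$ equal $\sigma^2=(\tau^{-1}+(m-1)\beta^{-1})/m$. Let $q=\alpha/(\tau\sigma^2)$.

If $\alpha>1$, then $\tau>\beta$. Also $b\leq\alpha/\tau$, since either $b=0$, or $b<1<\alpha/\kappa=\alpha/\tau$. Therefore
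\begin{equation}\label{order}
T_\mu\geq(q/\alpha)\sigma^2I_m,\qquad T_\nu\leq q\sigma^2I_m .
\end{equation}
If $\alpha<1$, then $\beta=1$, $\alpha<\tau<1$ and $b>1$, so both inequalities in (\ref{order}) are reversed.

{\it Step 2: a chain of two inequalities.} Let $\mu=\prod_j\mu_j$ and $\nu=\prod_j\nu_j$. For $F:\R^n\to[0,\infty]$, define $\|F\|_*$ by taking the $L^{q_1}(G(0,\sigma_1^2))$ norm in the first variable, then the $L^{q_2}(G(0,\sigma_2^2))$ norm in the second, and so on. (We say norm also for exponents below one.) For $\alpha>1$ and nonnegative $F_i=F_i(x_i)$,
\begin{equation}\label{chain}
\Big(\int\prod_iF_i^\alpha\,d\mu\Big)^{1/\alpha}\ \geq\ \prod_i\|F_i\|_*\ \geq\ \int\prod_iF_i\,d\nu ,
\end{equation}
and for $\alpha<1$ both inequalities are reversed.

To prove the first inequality, fix the columns $2,\ldots,n$ and apply Theorem~\ref{holder} in column $1$, with $\phi_i=F_i^\alpha$ and $r=q_1/\alpha$. This is allowed by (\ref{order}). The result is the product over $i$ of the $\alpha$-th powers of the $L^{q_1}$ norms of $F_i$. Its $i$-th factor depends only on the remaining coordinates of $x_i$, so the argument can be repeated in columns $2,\ldots,n$. The second inequality is proved in the same way, with $\phi_i=F_i$ and $r=q_j$.

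{\it Step 3: averaging over $W$.} Let $W$ be a realization with $I_\alpha(X;W)<\infty$. Put $\lambda_j=1+(\beta_j-1)/\alpha$ and
\[
F_{w,i}(x_i)=h_{w,i}(x_i)\exp\Big(\frac12\sum_j\lambda_jx_{i,j}^2\Big),\qquad \bar F=\prod_jp_j(y_j)e^{\lambda_j|y_j|^2/2}.
\]
Since $\alpha\lambda_j-(\alpha-1)=\beta_j$, formula (\ref{dens}) gives
\begin{equation}\label{normid}
\|L_w\|_\alpha=M\Big(\int\prod_iF_{w,i}^\alpha\,d\mu\Big)^{1/\alpha},\qquad
M=\prod_j(2\pi)^{\frac m2}s_j^{\frac{\alpha-1}{2\alpha}}\beta_j^{-\frac{m-1}{2\alpha}}\tau_j^{-\frac1{2\alpha}} .
\end{equation}
In each column, $1-\frac\alpha\tau(c+\lambda-1)=\frac1{s\tau}$, and $b(\lambda-1)=0$ by (\ref{slack}). Hence
\begin{equation}\label{nuint}
\int\bar F\,d\nu=\prod_j\frac{(2\pi)^{-m/2}s_j^{-1/2}}{\big[1-\frac\alpha{\tau_j}(c_j+\lambda_j-1)\big]^{1/2}\big[1-b_j(\lambda_j-1)\big]^{(m-1)/2}}=\prod_j(2\pi)^{-\frac m2}\tau_j^{\frac12}.
\end{equation}

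Let $\alpha>1$. Then $\E\prod_iF_{W,i}=\bar F$ Lebesgue-a.e. Since $\nu$ may be singular, we first use the measure $\nu^\epsilon$ with column variances $(1-\epsilon)T_\nu+\epsilon\sigma^2I_m$. It has a density and the same marginals, and it still satisfies (\ref{order}). So (\ref{chain}) gives $\E\prod_i\|F_{W,i}\|_*\geq\int\bar F\,d\nu^\epsilon$. As $\bar F$ is continuous and nonnegative, $\liminf_{\epsilon\downarrow0}\int\bar F\,d\nu^\epsilon\geq\int\bar F\,d\nu$. Therefore
\begin{equation}\label{Jbound}
J(W)\ \geq\ M\,\E\prod_i\|F_{W,i}\|_*\ \geq\ M\int\bar F\,d\nu\ =\ \prod_j(s_j\tau_j)^{\frac{\alpha-1}{2\alpha}}\beta_j^{-\frac{m-1}{2\alpha}} .
\end{equation}
For $\alpha<1$, the measure $\nu$ has a positive density and $\E\prod_iF_{W,i}\leq\bar F$ a.e. So (\ref{Jbound}) holds with both inequalities reversed. In either case (\ref{sib}) yields
\begin{equation}\label{lower}
I_\alpha(X;W)\geq\frac12\sum_j\Big(\ln(s_j\tau_j)-\frac{m-1}{\alpha-1}\ln\beta_j\Big).
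\end{equation}

For $j\notin\mathcal J$ the summand is $\ln(s_j\kappa_j)$, which proves (b). For $j\in\mathcal J$, let $t=(m-1)/(\alpha-1)=\beta_j/\tau_j$. Then $1-t=(\alpha-1)c_j/\tau_j$ and $1-1/\kappa_j=(\alpha-1)c_j/\kappa_j$, so
\[
\mathrm{kl}(t\|1/\kappa_j)=\ln(\kappa_j/\tau_j)+t\ln\beta_j .
\]
Thus (\ref{lower}) is the lower bound in (\ref{super}). \eop

{\bf Proof of Theorem~\ref{main}(c).} In the coordinates of (A1), the stated condition says that $\PP_{X_i|W}=G(\theta(W),I_n)$ for all $i$, with a common mean $\theta(W)$. If it holds, characteristic functions show that $g(W)\in G(0,I_n)$. Then $(X,g(W))$ has the law of $(X,W^*)$, and $\PP_{X|W}$ depends only on $g(W)$. Hence $I_\alpha(X;W)=\Gamma_\alpha$.

Conversely, let $W$ be optimal. For $\alpha=1$ the condition follows from (\ref{shannon}) and (A4). Let $\alpha\neq1$. Under (\ref{cond}) we have $\beta_j=\lambda_j=1$ and $\tau_j=\kappa_j\neq1$, and equality holds throughout (\ref{Jbound}).

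The $h_{W,i}$ are a.s.\ probability densities. For $\alpha>1$ this holds because $I_\alpha$ is finite. For $\alpha<1$ it holds because equality forces $\E h_W=p$ a.e. So for almost every $w$, the functions $F_i=F_{w,i}$ give equality in the first inequality of (\ref{chain}), and $0<\|F_i\|_*<\infty$.

We show by induction on $n$ that this forces $F_i(x_i)=a_ie^{\theta^Tx_i}$ a.e., with a common $\theta\in\R^n$. The case $n=1$ is Lemma~\ref{eqcase}. For $n>1$ write $x_i=(x_{i,1},x_i')$, and let $F_i'(x_i')$ be the $L^{q_1}$ norm of $F_i(\cdot,x_i')$. Equality holds a.e.\ at every stage of Step~2. By induction, the $F_i'$ are exponentials with a common exponent; in particular they are positive and finite a.e.

For almost every $(x_1',\ldots,x_m')$, Lemma~\ref{eqcase} now gives $F_i(x_{i,1},x_i')=a_i(x_i')e^{\theta_1x_{i,1}}$ with a common $\theta_1$. This $\theta_1$ is a function of $x_1'$ alone and also of $x_2'$ alone, so it is a.e.\ constant. Then $a_i(x_i')$ is a constant multiple of $F_i'(x_i')$, which completes the induction.

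Hence $h_{w,i}(x_i)$ is proportional to $\exp(\theta^Tx_i-|x_i|^2/2)$ and is the density of $G(\theta,I_n)$. Finally, $\theta=\E[X_1|W=w]$ is measurable in $w$. \eop

{\bf Proof of the strict inequality in Theorem~\ref{main}(d).} Fix $j\in\mathcal J$, so that $\alpha>1$. We perturb the canonical realization by an oscillation in column $j$. Let
\[
\Delta=\sqrt m\,X_{1,j}-S_j=\sum_ia_iX_{i,j},
\]
which defines the coefficients $a_i$. This is a linear function of $\Pi^\perp Y_j$ with variance $m-1$. For $\omega>0$ put
\[
A=e^{\omega^2/(2c_j)}\cos\big(\omega(\sqrt m\,X_{1,j}-V_j/c_j)\big)=e^{\omega^2/(2c_j)}\cos\big(\omega(\Delta-\eta_j)\big).
\]
This is a bounded function of $(X_1,V)$. By (A3) and (\ref{tiltvar}),
\begin{equation}\label{Aprop}
\E[A|X]=\cos(\omega\Delta),\qquad \tilde\E A=\exp\Big(\frac{\omega^2}2\Big[\frac{\alpha-1}{\kappa_j}-(m-1)\Big]\Big).
\end{equation}
The bracket is positive by (\ref{equiv}). Fix $\omega$ so large that $\tilde\E A>2^{2m-1}$.

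Let $\varphi$ be uniform on the group $\{\varphi\in(\R/2\pi\mathbb Z)^m:\sum_i\varphi_i=0\}$, and put
\[
P_\varphi(x)=\prod_i\big(1+\cos(\omega a_ix_{i,j}+\varphi_i)\big)\in[0,2^m].
\]
Expand this product in the characters $e^{\mathrm ik^T\varphi}$, $k\in\{-1,0,1\}^m$. Only $k=0$ and $k=\pm(1,\ldots,1)$ have nonzero mean. So the average of $P_\varphi$ over $\varphi$ is $1+2^{1-m}\cos(\omega\Delta)$.

For small $\delta>0$, define $W'$ with values of two types, $(0,v)$ and $(1,v,\varphi)$. On the two types, the joint law of $(X,W')$ is respectively
\[
\big(1-\delta2^{m-1}-\delta A\big)\,\PP_{X,V}(dx,dv)\qquad\text{and}\qquad \delta2^{m-1}P_\varphi(x)\,\PP_{X,V}(dx,dv)\,d\varphi .
\]
Both measures are nonnegative. By (\ref{Aprop}), their $X$-marginals add up to $\PP_X$. Given any value of $W'$, the density of $X$ is a product over $i$. So $W'$ is a realization.

By homogeneity of $\|\cdot\|_\alpha$, the second type contributes at most $\delta2^{2m-1}J(V)$ to $J(W')$. The first type contributes
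\[
J(V)\,\tilde\E\Big[\Big(\tilde\E\big[(1-\delta2^{m-1}-\delta A)^\alpha\,\big|\,V\big]\Big)^{1/\alpha}\Big]=J(V)\big(1-\delta2^{m-1}-\delta\,\tilde\E A+O(\delta^2)\big),
\]
where the expansion is uniform because $A$ is bounded. By the choice of $\omega$, $J(W')<J(V)$ for small $\delta$. Since $\alpha>1$, (\ref{sib}) gives $I_\alpha(X;W')<\Gamma_\alpha$. \eop

{\bf Proof of Theorem~\ref{rigid}.} If $f$ has the stated form, then $I_f=a_0+a_1+a_2I$, and $W^*$ is optimal. Conversely, suppose that a Gaussian realization is optimal. By the proof of Theorem~\ref{main}(a), $V$ is then optimal. We must show that $f'(e^x)$ is affine in $x$.

Write $L=L_V(X)$, and let $\E_\otimes$ denote expectation under $\PP_X\times\PP_V$, so that $I_f(X;V)=\E_\otimes f(L)$. Steps 1--3 treat $n=1$, with the column index omitted.

{\it Step 1: the first variation.} Let $w=V/\sqrt{s-1}$ and $z=S/\sqrt s$. Their correlation is $\rho=\sqrt c$. Choose $\vartheta\in(0,\pi/4)$ with $\sin2\vartheta=\rho$. There are independent $\xi_1,\xi_2\in G(0,1)$ with
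\[
w=\xi_1\cos\vartheta+\xi_2\sin\vartheta,\qquad z=\xi_1\sin\vartheta+\xi_2\cos\vartheta .
\]
Then
\begin{equation}\label{Lform}
\xi_1\xi_2=\frac{2wz-\rho(w^2+z^2)}{2(1-\rho^2)},\qquad L=\sqrt s\,e^{\rho\xi_1\xi_2}.
\end{equation}
In particular $L$ has no atoms, and $\E_\otimes L^{2+\epsilon}=\E L^{1+\epsilon}<\infty$ when $\epsilon>0$ and $(1+\epsilon)\rho<1$.

Let $A_1(X_1,V)$ and $A_2(X_2,V)$ be bounded and real, with $\E[A_1|X]=\E[A_2|X]$. For small $|\delta|$, the two measures $\frac12(1+\delta A_1)\PP_{X,V}$ and $\frac12(1-\delta A_2)\PP_{X,V}$ define a realization with two types of values, as in the preceding proof. With $\bar A_1=\E[A_1|V]$, the first type contributes
\[
\frac12\,\E_\otimes\Big[(1+\delta\bar A_1)\,f\Big(L\,\frac{1+\delta A_1}{1+\delta\bar A_1}\Big)\Big]
\]
to $I_f$. The function $f$ is differentiable at $L$ a.s., and (\ref{growth}) justifies dominated convergence. So the derivative at $\delta=0$ is $\frac12\E[(f'(L)+\psi(w))A_1]$, where $\psi(w)=\E_\otimes[f(L)-Lf'(L)\,|\,w]$. The second type is treated in the same way. Optimality gives
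\begin{equation}\label{stat}
\E[\Psi A_1]=\E[\Psi A_2],\qquad \Psi=g(\xi_1\xi_2)+\psi(w)+\psi(z),\qquad g(x)=f'(\sqrt s\,e^{\rho x}).
\end{equation}
The term $\psi(z)$ may be included because it is a function of $X$; it makes $\Psi$ symmetric in $(\xi_1,\xi_2)$. By linearity, (\ref{stat}) extends to complex $A_1,A_2$.

{\it Step 2: a symmetry.} By (\ref{growth}), the bound on $\E_\otimes L^{2+\epsilon}$ and H\"older's inequality, $\E[|\Psi|e^{a|\xi|}]<\infty$ for all $a$. So
\[
H(t)=e^{(t_1^2+t_2^2)/2}\,\E[\Psi e^{\mathrm it^T\xi}]=\sum_{k,l\geq0}\frac{(\mathrm it_1)^k(\mathrm it_2)^l}{k!\,l!}\,\E[\Psi\,\mathrm{He}_k(\xi_1)\mathrm{He}_l(\xi_2)]
\]
is entire and symmetric in $(t_1,t_2)$. Here $\mathrm{He}_k$ are the Hermite polynomials.

Let $\Delta=(X_1-X_2)/\sqrt2$, so that $S+\Delta=\sqrt2X_1$ and $S-\Delta=\sqrt2X_2$. For real $a,b$ take
\begin{align*}
A_1&=e^{2b^2/c}e^{\mathrm i[(a-b)\sqrt2X_1+2bV/c]}=e^{2b^2/c}e^{\mathrm i[(a+b)S+(a-b)\Delta+2b\eta]},\\
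A_2&=e^{2a^2/c}e^{\mathrm i[(b-a)\sqrt2X_2+2aV/c]}=e^{2a^2/c}e^{\mathrm i[(a+b)S+(a-b)\Delta+2a\eta]}.
\end{align*}
Their conditional means given $X$ agree, by (A3). We have $(a+b)S+2b\eta=t^T\xi$, where
\[
t_1=\sqrt s\,\frac{a\sin^2\vartheta+b\cos^2\vartheta}{\sin\vartheta},\qquad t_2=\sqrt s\,\frac{a\cos^2\vartheta+b\sin^2\vartheta}{\cos\vartheta},\qquad |t|^2=(a+b)^2s+\frac{4b^2}c .
\]
Since $\Delta\in G(0,1)$ is independent of $\xi$,
\[
\E[\Psi A_1]=e^{-(a-b)^2/2-(a+b)^2s/2}H(t),
\]
and $\E[\Psi A_2]$ is the same expression with $a$ and $b$ interchanged. The map $(a,b)\mapsto t$ is onto $\R^2$, and the interchange sends $t$ to $(t_2\cot\vartheta,t_1\tan\vartheta)$. By (\ref{stat}) and symmetry,
\[
H(t_1,t_2)=H(t_1\tan\vartheta,\,t_2\cot\vartheta).
\]
As $\tan\vartheta\neq1$, comparing coefficients gives
\begin{equation}\label{herm}
\E[\Psi\,\mathrm{He}_k(\xi_1)\mathrm{He}_l(\xi_2)]=0\qquad(k\neq l).
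\end{equation}

{\it Step 3: $g$ is affine.} Let $\mathcal O_k=\partial_{\xi_k}^2-\xi_k\partial_{\xi_k}$, with derivatives in the sense of distributions. The product of $\mathcal O_k\Psi$ with the standard Gaussian density has Fourier transform $-e^{-|t|^2/2}t_k\partial_{t_k}H$. By (\ref{herm}), $H$ is a function of $t_1t_2$. Hence $(\mathcal O_1-\mathcal O_2)\Psi=0$.

We work on the half-plane $\xi_1>0$. There $\xi_1$ and $x=\xi_1\xi_2$ are smooth coordinates, ranging over $(0,\infty)\times\R$, and
\[
(\mathcal O_1-\mathcal O_2)g(x)=(\xi_2^2-\xi_1^2)g''(x)=-\frac{w^2-z^2}{\cos2\vartheta}\,g''(x).
\]
In the coordinates $(w,z)$, the distribution $(\mathcal O_1-\mathcal O_2)\psi(w)$ is affine in $z$, and $(\mathcal O_1-\mathcal O_2)\psi(z)$ is affine in $w$. Therefore
\[
0=\partial_w^2\partial_z^2\big[(w^2-z^2)g''(x)\big]=(w^2-z^2)(\partial_wx)^2(\partial_zx)^2g^{(6)}(x)+\sum_{l=2}^5P_l\,g^{(l)}(x),
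\]
where the $P_l$ are polynomials in $\xi$ of degree at most $4$.

By (\ref{Lform}), $\partial_wx$ and $\partial_zx$ are nonzero multiples of $z-\rho w$ and $w-\rho z$. The coefficients of $\xi_1$ in these two linear forms are $-\sin\vartheta\cos2\vartheta$ and $\cos\vartheta\cos2\vartheta$, both nonzero. Substitute $\xi_2=x/\xi_1$. The identity becomes a Laurent polynomial in $\xi_1$ whose coefficients are distributions in $x$, and each coefficient must vanish. The coefficient of $\xi_1^6$ is a nonzero constant times $g^{(6)}$. So $g$, being right-continuous, is a polynomial.

Suppose that $g$ has degree $l\geq3$. We use the standard identity
\[
\E[\psi(w)\mathrm{He}_k(\xi_1)\mathrm{He}_{k'}(\xi_2)]=\cos^k\vartheta\,\sin^{k'}\vartheta\;\E[\psi(w)\mathrm{He}_{k+k'}(w)]
\]
and its analogue for $z$. Apply (\ref{herm}) with indices $(2l-2,0)$. Since $2l-2>l$, the term $g$ contributes nothing, so $\E[\psi(w)\mathrm{He}_{2l-2}(w)]=0$. Now apply (\ref{herm}) with indices $(l,l-2)$. The two $\psi$ terms vanish, while $g$ contributes its leading coefficient times $(l!)^2/2$. This is a contradiction. So $g$ has degree at most $2$, and since it is nondecreasing it is affine.

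{\it Step 4: $n>1$.} Write $L=L_1L'$, where $L_1$ is the factor of the first column, and let $\bar f(t)=\E_\otimes f(tL')$. This function is convex and satisfies (\ref{growth}). If only the first column is perturbed as in Step~1, the $f$-information of the whole realization equals the $\bar f$-information of that column. By Steps 1--3, $\bar f'(e^x)=ax+b$ for some constants $a,b$. With $\chi(x)=f'(e^x)$ and $\iota=\ln L'$, this says that
\[
\E\chi(x+\iota)=ax+b .
\]
Fix $\epsilon>0$, and choose $\Lambda$ with $\PP\{|\iota|\leq\Lambda\}\geq\frac12$. Since $\chi$ is nondecreasing,
\[
0\leq\chi(x+\epsilon)-\chi(x)\leq2\,\E[\chi(x+\epsilon+\Lambda+\iota)-\chi(x-\Lambda+\iota)]=2a(\epsilon+2\Lambda).
\]
So $\chi(\cdot+\epsilon)-\chi-a\epsilon$ is bounded, and its convolution with the density of $-\iota$ is zero. By (\ref{Lform}), the characteristic function of $\iota$ has modulus $\prod_{j\geq2}(1+c_jt^2)^{-1/2}$, which never vanishes. By Wiener's Tauberian theorem, the translates of that density span a dense subspace of $L^1(\R)$. Hence $\chi(\cdot+\epsilon)-\chi=a\epsilon$ a.e., and everywhere by right-continuity. As $\epsilon$ was arbitrary, $\chi$ is affine. \eop

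{\bf Proof of Theorem~\ref{oper}.} We use two facts.

First, take a selection code with codebook law $\QQ$, and let $W=U_K$. The measure $\PP\{(X^N,W)\in\cdot\,,K=k\}$ is dominated by the law $\PP_{X^N}\times\QQ$ of $(X^N,U_k)$. So it has a density $\ell_k\leq1$ with respect to that law, and $\ell=\sum_k\ell_k$ is the density of $\PP_{X^N,W}$.

Second, let a realization have density $\ell$ with respect to $\PP_{X^N}\times\QQ$. Let $T_k$ be the arrival times of an independent unit-rate Poisson process, and let $K$ minimize $T_k/\ell(X^N,U_k)$. Then $(X^N,U_K)$ has the prescribed law \cite{leg}. By Li and Anantharam \cite[Lemma~3]{la}, for integers $k\geq1$,
\begin{equation}\label{pml}
\PP\{K>k\,|\,X^N,U_K\}\leq\Big(\frac\ell{1+\ell}\Big)^k\leq\frac\ell{k+\ell},\qquad \ell=\ell(X^N,U_K).
\end{equation}
All integrals below are with respect to the relevant product measure.

(a) Since $\ell_1+\ldots+\ell_k\leq k$, we have $\sum_kk^{\alpha-1}\ell_k\geq\int_0^\ell t^{\alpha-1}dt=\ell^\alpha/\alpha$. Also $\int\ell^\alpha\geq e^{(\alpha-1)C_\alpha(X)}$. This gives the lower bound.

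By (\ref{pml}), $K$ is conditionally stochastically dominated by $(1+\ell)(1+E)$, where $E$ is an independent unit exponential RV. Since $\E\ell^{\alpha-1}=\int\ell^\alpha\geq1$,
\[
\E K^{\alpha-1}\leq2^\alpha\,\E(1+E)^{\alpha-1}\int\ell^\alpha .
\]
Taking the infimum over realizations and over $\QQ$ gives the upper bound. For $\alpha=2$, (\ref{pml}) gives $\E K\leq1+\int\ell^2$, and $C_2(X)=\Gamma_2$ because (\ref{cond}) holds.

(b) The source $X^N$ again has the form (\ref{source}), with each $d_j$ repeated $N$ times. For $0<\alpha<1$, Theorem~\ref{main}(b) therefore gives
\[
\PP\{K\leq e^{NR}\}\leq\int\min(\ell,e^{NR})\leq e^{(1-\alpha)NR}\int\ell^\alpha\leq e^{-N(1-\alpha)(\Gamma_\alpha-R)} .
\]

For the matching bound, let $\alpha$ maximize $(1-\alpha)(\Gamma_\alpha-R)$. This function is nonpositive at $0$ and $1$ and positive just below $1$, so $0<\alpha<1$. Let $\QQ$ attain $I_\alpha(X;W^*)$, let $\ell_*$ be the density of $\PP_{X,W^*}$ with respect to $\PP_X\times\QQ$, and put $\Upsilon(t)=\ln\int\ell_*^t$.

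On $(0,1)$ we have $\Upsilon(t)\leq(t-1)\Gamma_t$, with equality at $t=\alpha$. So the two functions have the same derivative at $\alpha$, and by the choice of $\alpha$ this derivative is $R$. Thus $\ln\ell_*$ has mean $R$ under the law with density $\ell_*^\alpha e^{-\Upsilon(\alpha)}$.

Use $N$ independent copies of $W^*$, the codebook law $\QQ^N$, and $k=\lfloor e^{NR}\rfloor$. By (\ref{pml}) and the law of large numbers under the tilted law,
\[
\PP\{K\leq k\}\geq\frac12\int\min(\ell,k)\geq e^{N[\Upsilon(\alpha)+(1-\alpha)R]-o(N)}=e^{-N(1-\alpha)(\Gamma_\alpha-R)-o(N)} .
\]
\eop

\section{Concluding Remarks}

For Gaussian pairs with nonsingular joint variance, and for the tuples (\ref{source}), the realization that attains Wyner's common information also minimizes Sibson's information exactly at the orders (\ref{cond}). The threshold is the point at which the variance $1-(\alpha-1)/((m-1)\kappa_n)$ of the dual measure $\nu$ would become negative. Beyond it, high-frequency perturbations improve on every Gaussian realization. The exact value of $C_\alpha$ in that range remains open, as does the case of three or more sources with a general variance matrix.

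\end{document}
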